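# ONE RIEMANN SUM: A SHORT PROOF OF SEQGUARD'S FALSE-ALARM GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the SeqGuard paper says that a monitor betting on conformal p-values interrupts a faithful output with probability at most $\alpha$, however long the output runs. The usual proof integrates over the level sets of the betting function and then invokes Ville's inequality. This note gives a two-paragraph proof that uses neither. A conformal p-value takes finitely many values, so the expected payoff of a bet is bounded by a lower Riemann sum of the betting function. Declining to bet is itself a betting function, so the same inequality controls the whole path. Applying the theorem to the calibration table then gives the paper's train-conditional guarantee without the DKW inequality and with a smaller inflation. One equality in the printed theorem needs a qualification, which is supplied: it can fail if the output never ends and the betting function varies over time.

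## 1 INTRODUCTION

SeqGuard (Anonymous, under review) decides when to interrupt a language model that may be hallucinating. It converts detector scores to p-values, bets against them, and stops when its wealth reaches $1/\alpha$. Its Theorem 1 shows that wealth is a test supermartingale on faithful text and bounds the false-alarm probability by $\alpha$.

The known proof has two working parts. The first is *calibration*: it bounds one expected payoff by writing it as an integral of tail probabilities and comparing level sets. When the betting function depends on the past, the level sets are random, so this step also needs a regular conditional distribution or super-uniformity at a random threshold. The second is *Ville's inequality*, which has its own proof by optional stopping or telescoping. Here a finite sum replaces the first part, and reusing that sum replaces the second.

**Contributions.** **(1)** Theorem 1 is proved from the basic rules of conditional expectation, for any predictable calibrator, any dependence between detectors, and any horizon (§3.3, Appendix A.1). **(2)** The printed equality between the flag probability and the probability that the supremum reaches $1/\alpha$ is proved for outputs that end and for fixed calibrators. A counterexample shows that it can fail otherwise (Proposition 1). **(3)** The train-conditional theorem is derived from two uses of Theorem 1 (§3.4).

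## 2 RELATED WORK

**Calibration.** The shortest earlier proof I know is that of Vovk & Wang (2021, Proposition 2.1), which treats a nonrandom calibrator. It compares tail probabilities, as do Shafer et al. (2011, Theorem 3) and the SeqGuard paper. Hore et al. (2026) study predictable calibrators. Fischer & Ramdas (2024, Appendix B) use a finite sum for p-values that are exactly uniform on a grid. The sum below instead cuts $[0,1]$ at the conditional cumulative probabilities. It is a discrete form of the classical quantile coupling.

**Maximal inequalities.** Quitting at a target wealth is the idea behind the inequality of Ville (1939), and it is routine in game-theoretic probability (Shafer & Vovk, 2019). Ramdas & Manole (2023, §4.1) give the optional-stopping proof, and de la Peña et al. (2026, Theorem 2.1) give a telescoping one. The latter also handle the supremum by raising the threshold from below, as I do, and show that it need not be attained (their Corollary 4.3 and Remark 4.4).

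**Finite calibration tables.** The SeqGuard paper cites the DKW inequality with the constant of Massart (1990). Reeve (2024) proves that inequality with a reverse martingale and a saddle point, and Appendix A.3 follows his strategy. It also uses the independence of ratios of order statistics (Rényi, 1953). Dümbgen & Wellner (2014) use a related martingale and obtain local bounds with the same factor $n+1$. Le Boudec (2026) gives another simplification of Reeve's proof. I know that work only from its abstract and claim no priority over it.

## 3 METHOD

### 3.1 SETTING

An episode is one output, observed at checkpoints $t=1,2,\ldots$, with filtration $(\mathcal F_t)$. All probabilities refer to a faithful episode. Each of $m$ detectors reports a score $s_t$, which is compared with a predictably chosen cell $\widehat F_{c(t)}$ of a finite table:

$$p_t=\frac{1+\#\{s\in\widehat F_{c(t)}:s\le s_t\}}{1+|\widehat F_{c(t)}|}.\tag{1}$$

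Write $p_t^{(j)}$ for detector $j$. These p-values are adapted and lie in a finite set $0<u_1<\dots<u_K=1$. Remark 1 extends the result to arbitrary p-values.

The length $T$ is a stopping time, possibly infinite. For $t>T$, set $p_t^{(j)}=1$.

### 3.2 FROM P-VALUES TO WEALTH

**Calibrators.** A *calibrator* is a non-increasing function $e:[0,1]\to[0,\infty]$ with $\int_0^1e\le1$. In particular, $e(u)\le1/u$. A sequence $(e_t)$ of random calibrators is *predictable* if $e_t$ is $\mathcal F_{t-1}\otimes\mathcal B[0,1]$-measurable. The constant function $1$ is a calibrator, and it means making no bet.

**Wealth and stopping.** For fixed weights $\omega_j\ge0$ summing to one, put

$$W_t^{(j)}=\prod_{i\le t}e_i(p_i^{(j)}),\qquad W_t=\sum_{j=1}^m\omega_jW_t^{(j)},\qquad \tau=\inf\{t:W_t\ge1/\alpha\}.\tag{2}$$

Thus $W_0=1$. Since $e_t(1)\le1$, wealth cannot rise after time $T$.

### 3.3 ANYTIME VALIDITY

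**Assumption 1** (Conditional super-uniformity). *For all $t$, $j$ and $u\in[0,1]$, $\mathbb P(p_t^{(j)}\le u\mid\mathcal F_{t-1})\le u$ almost surely.*

Setting the p-values to $1$ after $T$ preserves this assumption, because $\{T<t\}\in\mathcal F_{t-1}$.

**Theorem 1** (SeqGuard's false-alarm guarantee). *Let Assumption 1 hold. Whatever the predictable calibrators and the weights, $(W_t)$ is a nonnegative supermartingale starting at $1$, and*

$$\mathbb P(\tau<\infty)\le\mathbb P\Big(\sup_tW_t\ge1/\alpha\Big)\le\alpha\qquad\text{for all }\alpha\in(0,1).\tag{3}$$

*Hence the bound $\alpha$ holds at every stopping time and over every horizon. The first inequality is an equality if the episode ends almost surely, even if its length is unbounded.*

The proof (Appendix A.1) draws one rectangle for each possible p-value, with its probability as width and its payoff as height. Placed side by side in order, the rectangles fit under the graph of $e_t$. The resulting inequality is then applied to a bettor who quits at the threshold.

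The SeqGuard paper prints the first relation in (3) as an equality without conditions. Theorem 1 gives this for every output that ends. The next result deals with infinite streams and is not needed for the false-alarm bound.

**Proposition 1** (Episodes that never end). *Under Assumption 1, if all $e_t$ equal one nonrandom calibrator, as in SeqGuard itself, the first inequality in (3) is an equality. For time-varying predictable calibrators it can be strict.*

### 3.4 BETTING AGAINST THE TABLE

Suppose the table has $C$ cells, counted over all detectors, and cell $c$ holds $n$ i.i.d. draws from a distribution function $F_c$. Let the table be independent of the test episode and its filtration. In place of Assumption 1, suppose each detector satisfies

$$\mathbb P\big(F_{c(t)}(s_t)\le u\mid\mathcal F_{t-1}\big)\le u\qquad\text{for all }u\in[0,1].\tag{4}$$

The SeqGuard paper uses this condition in proving its Theorem 2. It holds when $F_{c(t)}$ is the conditional law of $s_t$.

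**Theorem 2** (SeqGuard's train-conditional guarantee). *Let $\alpha,\delta\in(0,1)$ and*

$$\epsilon\ge\sqrt{\frac{\log(C/\delta)}{2(n+1)}}.$$

*Use $p_t^\dagger=\min\{1,p_t+\epsilon\}$ in (2). Then $\mathbb P(\tau<\infty\mid\widehat F)\le\alpha$, except on a set of tables of probability at most $\delta$.*

The original inflation $\sqrt{\log(2C/\delta)/(2n)}$ is larger, so it is covered. The proof (Appendix A.3) applies Theorem 1 first to each sorted cell, read from the top down, and then to the episode.

## 4 DISCUSSION AND LIMITATIONS

**What is simpler.** Table 1 compares the proof of Theorem 1 with the shortest complete route I can assemble from earlier work.

Table 1: What each proof of Theorem 1 uses.

| Step | Earlier route | Appendix A.1 |
|---|---|---|
| One bet | Tail-integral formula and comparison of level sets | One finite sum |
| Predictable bets | Regular conditional law, or Assumption 1 extended to random thresholds | Nothing further: Assumption 1 is used at $K$ fixed points |
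| All times at once | Ville's inequality, by optional stopping or telescoping | The same sum, with $e_t\equiv1$ after the crossing |

**Scope of the claim.** The earlier proof was already short, so the gain is mainly in prerequisites. It comes from two features of this theorem: the p-values are discrete, and the class of bets is closed under quitting. The underlying ideas are classical, and this is not a new proof of Ville's inequality in general. The results still require Assumption 1 or (4), so they do not certify the marginally calibrated rule that the SeqGuard authors deploy.

## 5 CONCLUSION

SeqGuard's main guarantee follows from the fact that a lower Riemann sum is at most the integral. That inequality bounds each bet, and applied to a bettor who quits, it bounds the whole episode. The resulting theorem is also strong enough to control the error in its own calibration table.

## REFERENCES

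Anonymous. SeqGuard: Length-independent stopping for streaming hallucination detection. Under review, ICLR 2027.

Victor H. de la Peña, Michael J. Klass, Victor K. de la Peña, Alexander Ly, Logan Neishloss, and Fangyuan Lin. The exact Ville identity with applications to e-values. *arXiv:2607.04620*, 2026.

Lutz Dümbgen and Jon A. Wellner. A new approach to tests and confidence bands for distribution functions. *arXiv:1402.2918*, 2014.

Lasse Fischer and Aaditya Ramdas. Sequential Monte-Carlo testing by betting. *arXiv:2401.07365*, 2024.

Rohan Hore, Ruodu Wang, and Aaditya Ramdas. Online monotone density estimation and log-optimal calibration. *arXiv:2602.08927*, 2026.

Shizuo Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224, 1948.

Jean-Yves Le Boudec. An elementary proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. *arXiv:2607.04387*, 2026.

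Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

Aaditya Ramdas and Tudor Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *arXiv:2304.02611*, 2023.

Henry W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. *arXiv:2403.16651*, 2024.

Alfréd Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

Glenn Shafer, Alexander Shen, Nikolai Vereshchagin, and Vladimir Vovk. Test martingales, Bayes factors and p-values. *Statistical Science*, 26(1):84–101, 2011.

Glenn Shafer and Vladimir Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

Jean Ville. *Étude Critique de la Notion de Collectif*. Gauthier-Villars, 1939.

Vladimir Vovk and Ruodu Wang. E-values: Calibration, combination and applications. *The Annals of Statistics*, 49(3):1736–1754, 2021.

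## A PROOFS

### A.1 PROOF OF THEOREM 1

Fix $t$ and $j$. Let $G_0=0$ and $G_k=\mathbb P(p_t^{(j)}\le u_k\mid\mathcal F_{t-1})$. Almost surely, $G_0\le\dots\le G_K=1$ and $G_k\le u_k$, so $e_t\ge e_t(u_k)$ on $[G_{k-1},G_k]$. Each $e_t(u_k)$ is $\mathcal F_{t-1}$-measurable, and therefore

$$\mathbb E\big[e_t(p_t^{(j)})\mid\mathcal F_{t-1}\big]=\sum_{k=1}^Ke_t(u_k)\,(G_k-G_{k-1})\le\int_0^1e_t(u)\,du\le1.\tag{5}$$

Multiplying by $\omega_jW_{t-1}^{(j)}$ and summing over $j$ gives $\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}$. So for *every* predictable sequence of calibrators, wealth is a nonnegative supermartingale with mean at most $1$.

Now take $1<b<1/\alpha$ and let $\sigma$ be the first time that $W_t\ge b$. Replace $e_t$ by the constant $1$ on the event $\{\sigma<t\}\in\mathcal F_{t-1}$. This is again a predictable sequence of calibrators, and its wealth is $W_{t\wedge\sigma}$. Hence

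$$b\,\mathbb P(\sigma\le t)\le\mathbb E[W_{t\wedge\sigma}]\le1.$$

Since $\{\tau<\infty\}\subseteq\{\sup_tW_t\ge1/\alpha\}\subseteq\{\sigma<\infty\}$, letting $t\to\infty$ and then $b\uparrow1/\alpha$ gives (3). When $T<\infty$, the supremum is a maximum over $t\le T$, so the first two events agree. □

*Remark 1 (p-values not of the form (1)).* Theorem 1 holds for any adapted $[0,1]$-valued p-values satisfying Assumption 1. Only the bound (5) needs checking. Such a p-value $p$ is almost surely positive. Its rounding $p^{[K]}=\lceil Kp\rceil/K\ge p$ takes finitely many values and still satisfies the assumption. For $\theta\in(0,1)$, the function $u\mapsto\theta e_t(\theta u)$ is a predictable calibrator, so (5) gives

$$\mathbb E[\theta e_t(\theta p^{[K]})\mid\mathcal F_{t-1}]\le1.$$

Almost surely $\theta p^{[K]}\le p$ for all large $K$. Conditional Fatou then gives $\theta\,\mathbb E[e_t(p)\mid\mathcal F_{t-1}]\le1$. Let $\theta\uparrow1$ along a sequence.

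### A.2 PROOF OF PROPOSITION 1

**A fixed calibrator.** If $e\le1$ on $(0,1]$, then $W_t\le1$ and both events in (3) are empty. Otherwise $e>1$ on an interval, and the square-root device of Kakutani (1948) applies. We have $\sqrt e\le(1+e)/2$, strictly on that interval, so $\beta=\int_0^1\sqrt e$ lies in $(0,1)$. Theorem 1 for the calibrator $\sqrt e/\beta$ gives

$$\mathbb E\big[(W_t^{(j)})^{1/2}\big]\le\beta^t.$$

These bounds are summable, so $W_t\to0$ almost surely. Since $W_0=1$, the supremum is attained, and the two events agree almost surely.

**A counterexample.** Take one detector, $\alpha=1/2$, and i.i.d. continuous scores. Let the table have a single entry, at their median. Then the $p_t$ are independent and uniform on $\{1/2,1\}$, so Assumption 1 holds. Define

$$d_t=\tfrac12\min\{W_{t-1},\,2-W_{t-1}\},\qquad e_t(u)=\begin{cases}1+d_t/W_{t-1},&u\le1/2,\\ 1-d_t/W_{t-1},&u>1/2.\end{cases}$$

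These are predictable calibrators, and $W_t=W_{t-1}\pm d_t$ is a martingale that stays in $(0,2)$. Thus $\tau=\infty$. Being bounded, the martingale converges almost surely and in mean. So $d_t\to0$, and the limit lies in $\{0,2\}$ and has mean $1$. Hence $\mathbb P(\sup_tW_t\ge2)=1/2$, while $\mathbb P(\tau<\infty)=0$. □

### A.3 PROOF OF THEOREM 2

Assume $\epsilon<1$, since otherwise $p_t^\dagger=1$ and no flag occurs. Put $N=n+1$. Fix a cell with distribution function $F$, and let $p(s)$ be the value of (1) at score $s$. It suffices to show that

$$\mathbb P\big(F(s)>p(s)+\epsilon\text{ for some }s\big)\le\exp(-2N\epsilon^2).\tag{6}$$

Indeed, a union bound then shows that with probability at least $1-\delta$, no cell has such a violation. Fix a table with no violation. By independence, this leaves the law of the episode unchanged. Now $p_t^\dagger\ge F_{c(t)}(s_t)$, so (4) gives Assumption 1 for $p_t^\dagger$, and Theorem 1 applies.

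**The bets.** Represent the cell's entries as $F^{-1}(U_i)$, with $U_i$ i.i.d. uniform and $F^{-1}$ the quantile function. Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics, and set $U_{(N)}=1$. Since $F^{-1}(U_i)\le s$ exactly when $U_i\le F(s)$, the equality $p(s)=k/N$ implies $F(s)\le U_{(k)}$. So the event in (6) forces

$$U_{(k)}>k/N+\epsilon\quad\text{for some }k\le n.\tag{7}$$

Reveal the order statistics from the largest down. Given $U_{(k+1)},\dots,U_{(N)}$, the remaining $k$ points are distributed as a sorted uniform sample on $(0,U_{(k+1)})$. Thus $1-(U_{(k)}/U_{(k+1)})^k$ is conditionally uniform. Bet on it with the calibrator $u\mapsto(1+N\rho/k)(1-u)^{N\rho/k}$, where $\rho>0$ is chosen below. The product telescopes, so the wealth after revealing $U_{(k)}$ is

$$M_k=U_{(k)}^{N\rho}\prod_{i=k}^n\Big(1+\frac{N\rho}{i}\Big).$$

The function $\log(1+\rho/y)$ decreases in $y$. For $k$ as in (7), comparing the sum with an integral therefore gives $\log M_k\ge Nh(k/N)$, where

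$$h(x)=\rho\log(x+\epsilon)+\int_x^1\log(1+\rho/y)\,dy.$$

If $h\ge2\epsilon^2$ on $(0,1)$, then Theorem 1 and Remark 1, at level $\exp(-2N\epsilon^2)$, prove (6).

**The choice of $\rho$.** We have $h'(x)=\rho/(x+\epsilon)-\log(1+\rho/x)$, so

$$(x+\epsilon)^2h'(x)=\int_0^\rho\Big[(v-\epsilon)-\frac{(v-\epsilon)^2}{x+v}\Big]\,dv.$$

The right side is strictly increasing in $x$. Any zero of $h'$ is therefore the global minimizer of $h$.

For $a\in(0,1-\epsilon)$, put $z=a+\epsilon$ and $\rho=\epsilon/(1-z)$. The quantity $\rho/z-\log(1+\rho/a)$ is continuous in $a$. It tends to $-\infty$ as $a\downarrow0$ and to $+\infty$ as $a\uparrow1-\epsilon$. Choose $a$ where it vanishes and fix the corresponding $\rho$, so that $h'(a)=0$.

Evaluating the integral in $h$, with $1+\rho=(1-a)/(1-z)$ and $a+\rho=z(1+\rho)$, gives

$$\min h=h(a)=a\log\frac az+(1-a)\log\frac{1-a}{1-z}=\int_a^z\frac{v-a}{v(1-v)}\,dv\ge4\int_a^z(v-a)\,dv=2\epsilon^2.$$

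This proves (6) and the theorem. □
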